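# Minimax One-Round Aggregation of Polynomially Many Local Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-round scheme of Bao and Xiong (2021), each of $m$ local machines reports the unpenalized M-estimator of its $n$ observations, and the master combines these reports with $n$ observations of its own. We determine the best accuracy this scheme allows for least squares. We assume sub-Gaussian covariates and residuals, a well-conditioned design and an $s$-sparse best linear predictor in $\mathbb R^p$. The linear model need not be correct. If $m$ is at most polynomial in $n$, and $p$ lies between a large constant and a small multiple of $n$, the minimax $\ell_2$ error over all aggregation rules is of order

$$\sqrt{\frac{s\log(ep/s)}{\min\{N,\;n^3/p^2\}}},\qquad N=(m+1)n .$$

In this range the centralized rate is therefore attainable exactly when $m\lesssim n^2/p^2$, at every sparsity level. The upper bound comes from a leave-one-out correction computed by the master. For the lower bound, we construct distributions with different targets whose least squares estimators have the same law up to any prescribed power of $1/n$.

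## 1 Introduction

A cheap way to fit a model to data held on many machines is to fit it separately on each and send the coefficients to a master. The master usually has more computing power and some data of its own. It is then tempting to leave all remaining work to it, including bias correction and variable selection.

We study the limits of this arrangement for the squared loss. As in any M-estimation problem, the target is the population minimizer

$$\theta^*=\arg\min_{\theta\in\mathbb R^p}\mathbb E(Y-X^{\mathrm T}\theta)^2 .\tag{1.1}$$

The residual $\epsilon=Y-X^{\mathrm T}\theta^*$ satisfies $\mathbb E[X\epsilon]=0$, but it may depend on $X$. Machines $k=0,\dots,m$ each hold $n$ independent copies of $(X,Y)$, and machine $0$ is the master. Let $N=(m+1)n$. Let $\widehat\theta_k$ be the least squares estimator of machine $k$, taken of minimum norm if it is not unique. An *aggregation rule* is any function, possibly randomized, of the master's sample and the exact vectors $\widehat\theta_1,\dots,\widehat\theta_m$.

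The CASE and Pen-CASE estimators of Bao and Xiong (2021) are aggregation rules. Their stated errors are, respectively,

$$\sqrt{\frac pN}+\frac pn\qquad\text{and}\qquad\sqrt{\frac{s\log N}{N}}+\frac{p\sqrt s}{n}.\tag{1.2}$$

The first terms dominate when $m\lesssim n/p$ and $m\lesssim n\log N/p^2$, respectively. The distinctive feature of Pen-CASE is that the local machines make no use of sparsity. This raises two questions.

1. How far can a better aggregation rule relax the constraints on $m$?
2. How much information is irrecoverably lost by reporting only unpenalized local estimators?

### 1.1 Related Work

Zhang et al. (2013) and Rosenblatt and Nadler (2016) analyzed averages of local M-estimators, and Dobriban and Sheng (2021) treated correctly specified linear models. Shamir et al. (2014) proved a lower bound for averaging. Tepavčević et al. (2026) determined when server data rescue sample-size weighted averaging in fixed dimension. These lower bounds concern particular rules. Those of Braverman et al. (2016) and Salehkaleybar et al. (2021) concern arbitrary protocols but rest on a limit on bits. We allow any rule and infinite precision.

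Other methods change the message. Lee et al. (2017) and Battey et al. (2018) send debiased Lasso estimators. Dereziński and Mahoney (2019) attach a determinant. Lin and Xi (2011) attach the local Hessian, which recovers pooled least squares exactly. Our lower bound does not apply to those messages.

Chang et al. (2023) studied the bias of order $p/n$ in misspecified least squares on one machine and estimated its leading term using leverages. Our correction is an exact leave-one-out version of theirs, combined with iterative hard thresholding (Blumensath and Davies, 2009). Our lower bound uses the density representation of Skovgaard (1990) and the saddlepoint method of Field (1982), here made uniform in the dimension. It is related in spirit to moment matching (Lepski et al., 1999).

### 1.2 Our Contributions

Under the sub-Gaussian, conditioning and sparsity assumptions of Section 4, and for $p\le cn$, we prove the following.

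1. An efficient rule attains the error
$$r_s:=\sqrt{s\log(ep/s)}\left(\frac1{\sqrt N}+\frac{p}{n^{3/2}}\right)\tag{1.3}$$
for every $m$. It uses the same messages as CASE.
2. For every fixed $\gamma$, no rule improves on (1.3) by more than a constant when $m\le n^\gamma$ and $C_\gamma\le p\le c_\gamma n$. In particular, for $p$ a small fixed multiple of $n$, polynomially many local estimators do not improve the rate that the master attains alone.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and also $|\cdot|$ for the Euclidean norm in a fixed dimension. Moment norms are $\|\cdot\|_{L^r}$. The operator $\mathcal T_s$ keeps the $s$ coordinates of largest magnitude and sets the others to zero. Positive constants $c,C$ may change from line to line.

## 2 Bias-Corrected Aggregation

On the master's sample, define

$$A=\sum_{i=1}^nX_iX_i^{\mathrm T},\qquad A_i=A-X_iX_i^{\mathrm T},\qquad \ell_i=X_i^{\mathrm T}A_i^{-1}X_i,$$

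$$\Psi(\theta)=A^{-1}\sum_{i=1}^n\ell_iX_i(Y_i-X_i^{\mathrm T}\theta).$$

The Sherman–Morrison formula gives $(1+\ell_i)A^{-1}X_i=A_i^{-1}X_i$. Hence

$$\widehat\theta_0-\theta^*+\Psi(\theta^*)=\sum_{i=1}^nA_i^{-1}X_i\epsilon_i.\tag{2.1}$$

Each term on the right has conditional mean zero given the other observations. Thus $-\Psi(\theta^*)$ estimates the bias shared by all the local estimators. Since $\ell_i$ is of order $p/n$, we will show that each coordinate of this estimate fluctuates by only $O(p/n^{3/2})$.

**Example 2.1** (Correct linear model). If $\mathbb E[\epsilon\mid X]=0$, a local estimator with nonsingular design is conditionally unbiased. No correction is needed, and the obstruction studied here does not arise.

**Example 2.2** (Two leverage levels). Let $V>0$, $\xi$ and $Y$ be independent, with $V^2$ uniform on $\{1/2,3/2\}$, $\xi\sim\mathcal N(0,I_p)$ and $Y\sim\mathcal N(0,1)$. Put $X=V\xi$ and call this law $P_0$. It is invariant under rotations of $X$ and has $\theta^*=0$. Our hard distributions perturb $P_0$ so that $V^2$ is correlated with $X_1Y$. This biases the local estimators. Further perturbations then erase the traces of the bias from their law.

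## 3 Algorithmic Framework

**Algorithm 1** (input: the sparsity $s$).

1. Each local machine sends $\widehat\theta_k$ to the master.
2. The master sets $m'=\min\{m,n^2\}$ and $\theta^{(0)}=\bar\theta=(m'+1)^{-1}\sum_{k=0}^{m'}\widehat\theta_k$.
3. For $t=1,\dots,\lceil2\log_2n\rceil$, it computes $\theta^{(t)}=\mathcal T_s\big(\bar\theta+\Psi(\theta^{(t-1)})\big)$.
4. It outputs the last iterate $\widetilde\theta$, or $0$ if a required inverse does not exist.

For $m\le n^2$, the starting point $\bar\theta$ is the CASE estimator. We have $\ell_i=h_i/(1-h_i)$ with $h_i=X_i^{\mathrm T}A^{-1}X_i$, so one inversion suffices. The master needs $O(m'p+np^2+np\log n)$ operations.

## 4 Theoretical Results

Fix $K\ge2$. Let $\mathcal P_s$ be the class of laws of $(X,Y)$ satisfying these conditions.

**(C1)** $\|u^{\mathrm T}X\|_{L^r}\le K\sqrt r$ and $\|\epsilon\|_{L^r}\le K\sqrt r$ for all $r\ge1$ and unit vectors $u$.

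**(C2)** $\mathbb E[XX^{\mathrm T}]\succeq K^{-1}I_p$.

**(C3)** $\theta^*$ has at most $s$ nonzero coordinates, where $1\le s\le p$.

The choice $s=p$ gives the problem without sparsity. All proofs are in the appendices.

### 4.1 Upper Bound

**Theorem 4.1.** *There are $c,C$ depending only on $K$ such that, for $p\le cn$, $m\ge0$, $P\in\mathcal P_s$ and $t\ge1$,*

$$\mathbb P\big(\|\widetilde\theta-\theta^*\|>Ct\,r_s\big)\le t^{-2}+Ce^{-cn^{1/7}}.$$

The centralized rate therefore holds for $m\lesssim n^2/p^2$. Without sparsity, this squares the number of machines allowed by (1.2). With sparsity, it multiplies that number by $n/\log N$. Condition (C1) is stronger than the coordinatewise condition in Theorem 4.5 of Bao and Xiong (2021).

### 4.2 Lower Bound

With many machines, the master learns much more than the mean of a local estimator. It might infer the bias from skewness or other features of the sampling law. The next theorem rules this out. Let $Q_P$ be the law of the least squares estimator computed from $n$ observations of $P$.

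**Theorem 4.2.** *For every $\gamma>0$ there are $c,C$ with the following property. Let $C\le p\le cn$ and $0<\delta\le c$. There is a number $\beta$ with $|\beta|\ge c\delta p/n$, and for every unit vector $v$ there is a centered law $P_v$ satisfying (C1)–(C2) with $K=2$, such that*

$$\theta^*(P_v)=\beta v,\qquad\left|\frac{dP_v}{dP_0}-1\right|\le C\delta,\qquad \mathrm{TV}(Q_{P_v},Q_{P_0})\le n^{-\gamma-1}.$$

**Theorem 4.3.** *For every $\gamma>0$ there are $c,C$ such that the following hold when $C\le p\le cn$ and $0\le m\le n^\gamma$.*

1. *Every aggregation rule $\widehat\theta$ satisfies $\sup_{P\in\mathcal P_s}\mathbb P(\|\widehat\theta-\theta^*\|\ge c\,r_s)\ge1/2$.*
2. *Every aggregation rule for the support fails with probability at least $1/2$ for some $P\in\mathcal P_1$ whose nonzero coefficient, if any, has magnitude at least $cp\sqrt{\log p}/n^{3/2}$.*
3. *Every function $\widehat\theta$ of $\widehat\theta_0,\dots,\widehat\theta_m$ alone satisfies $\sup_{P\in\mathcal P_1}\mathbb P(\|\widehat\theta-\theta^*\|\ge cp/n)\ge1/3$.*

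**Corollary 4.1.** *For $m\le n^\gamma$ and $C\le p\le cn$, the minimax error in probability over $\mathcal P_s$ is of order $r_s$, with constants depending only on $K$ and $\gamma$. In this range the centralized rate $\sqrt{s\log(ep/s)/N}$ is attainable if and only if $m\lesssim n^2/p^2$.*

In terms of the total sample size, the threshold is $m\lesssim(N/p)^{2/3}$. It involves the ambient dimension even when $s=1$, so sparsity does not raise it. For least squares, CASE is a function of the local estimators alone, and part 3 shows that its $p/n$ term is real.

The lower bounds do not cover superpolynomial $m$, dimensions below the constant $C$, or other losses.

## Appendix A: Proof of Theorem 4.1

Constants here depend only on $K$. Since $1\le p\le cn$, we may assume that $n$ is large.

We use two published inequalities. First, let $Z_i\in\mathbb R^d$ be i.i.d. and sub-Gaussian as in (C1). With probability at least $1-2e^{-t}$,

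$$\Big\|\frac1n\sum_iZ_iZ_i^{\mathrm T}-\mathbb EZ_1Z_1^{\mathrm T}\Big\|\le C\Big(\sqrt{\frac{d+t}n}+\frac{d+t}n\Big)\tag{A.1}$$

(Vershynin, 2012, Remark 5.40). Second, for martingale differences $d_j$ and $q\ge2$,

$$\Big\|\sum_jd_j\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum_j\mathbb E_{j-1}d_j^2\Big\|_{L^{q/2}}^{1/2}+Cq\,\Big\|\max_j|d_j|\Big\|_{L^q}\tag{A.2}$$

(Pinelis, 1994, Theorem 4.1).

Consider one machine. Write $G=A^{-1}\sum_iX_i\epsilon_i$, $\Psi=\Psi(\theta^*)$ and $A_{ij}=A_i-X_jX_j^{\mathrm T}$. A superscript $(j)$ means that observation $j$ is deleted. Let $\mathcal G_j$ be the event that

$$A_{ij}\succeq\frac n{2K}I\ \text{ for all }i\ne j,\qquad\sum_{i\ne j}\Big(1+\frac{\|X_i\|^4}{p^2}\Big)\epsilon_i^2\le C_1n .$$

This event does not involve observation $j$. Put $\mathcal G=\bigcap_j\mathcal G_j$.

The summands in the second condition have $L^r$ norm at most $Cr^3$. By the Marcinkiewicz–Zygmund inequality, their centered average has $L^r$ norm at most $Cr^{7/2}n^{-1/2}$. Markov's inequality with $r=n^{1/7}$, together with (A.1), gives for large $C_1$

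$$\pi_n:=\mathbb P(\mathcal G^c)\le Ce^{-cn^{1/7}}.$$

For any coefficients $a_i$,

$$\Big\|A^{-1}\sum_ia_iX_i\Big\|\le\|A^{-1}\|^{1/2}\Big(\sum_ia_i^2\Big)^{1/2}.\tag{A.3}$$

Hence $\|G\|\le C$ and $\|\Psi\|\le Cp/n$ on $\mathcal G$. The same bounds hold for $G^{(j)}$ and $\Psi^{(j)}$ on $\mathcal G_j$.

**Lemma A.1.** *Let $u$ be a unit vector, and let $F$ be $u^{\mathrm T}G$ or $(n/p)u^{\mathrm T}\Psi$. Let $\bar F$ be the average of $k\le2n^2$ independent copies of $F1_{\mathcal G}$. For $2\le q\le2\log(en)$,*

$$\|\bar F-\mathbb E\bar F\|_{L^q}\le C\sqrt{q/(kn)}.$$

*Proof.* On $\mathcal G_j$, subtracting the defining equations gives

$$A(G-G^{(j)})=X_j(\epsilon_j-X_j^{\mathrm T}G^{(j)}),$$

$$A(\Psi-\Psi^{(j)})=X_j(\ell_j\epsilon_j-X_j^{\mathrm T}\Psi^{(j)})-\sum_{i\ne j}(\ell_i^{(j)}-\ell_i)X_i\epsilon_i .$$

We have $\ell_j\le C\|X_j\|^2/n$, and Sherman–Morrison gives

$$|u^{\mathrm T}A^{-1}X_j|\le|u^{\mathrm T}A_j^{-1}X_j|,\qquad0\le\ell_i^{(j)}-\ell_i\le(X_i^{\mathrm T}A_{ij}^{-1}X_j)^2 .$$

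Condition on all observations except the $j$th, and let $r\ge2$. By Hölder's inequality and (C1), $u^{\mathrm T}(G-G^{(j)})$ has $L^r$ norm at most $Cr/n$. Likewise, the first term of $u^{\mathrm T}(\Psi-\Psi^{(j)})$ has norm at most $Cr^2p/n^2$. By (A.3) and Minkowski's inequality, its second term has norm at most

$$\frac C{\sqrt n}\Big(\sum_{i\ne j}\frac{r^2\|X_i\|^4\epsilon_i^2}{n^4}\Big)^{1/2}\le\frac{Crp}{n^2}.$$

In both cases, therefore, $(F-F^{(j)})1_{\mathcal G_j}$ has conditional $L^r$ norm at most $Cr^2/n$.

Let $\Delta_j=F1_{\mathcal G}-F^{(j)}1_{\mathcal G_j}$, so that $|\Delta_j|\le|F-F^{(j)}|1_{\mathcal G_j}+C1_{\mathcal G^c}$. The Doob martingale of $F1_{\mathcal G}$ has differences $d_j=\mathbb E_j\Delta_j-\mathbb E_{j-1}\Delta_j$. With $r=2\log(en)$,

$$\|\mathbb E_{j-1}d_j^2\|_{L^{q/2}}\le C(n^{-2}+\pi_n^{2/q})\le Cn^{-2},\qquad\|d_j\|_{L^r}\le Cr^2/n .$$

Apply (A.2) to the $kn$ differences of $\bar F$. Since $(kn)^{1/r}\le C$, the resulting bound is $C\sqrt{q/(kn)}+Cqr^2/(kn)$. The first term dominates. ∎

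*Proof of Theorem 4.1.* We have $\mathbb E[A_i^{-1}X_i\epsilon_i1_{\mathcal G_i}]=0$. So (2.1) and Cauchy–Schwarz give

$$\|\mathbb E[(G+\Psi)1_{\mathcal G}]\|\le\sum_i\mathbb E\big[\|A_i^{-1}X_i\epsilon_i\|1_{\mathcal G_i\setminus\mathcal G}\big]\le C\sqrt{p\pi_n}\le Cn^{-2}.$$

Let $z$ be the average of $G1_{\mathcal G}$ over machines $0,\dots,m'$, plus the master's $\Psi1_{\mathcal G}$. Take $q=2\log(ep/s)$. Lemma A.1 and the triangle inequality give $\|z_j\|_{L^q}\le C\sqrt q\,(N^{-1/2}+pn^{-3/2})$ for each coordinate. Thus

$$\mathbb E\|\mathcal T_sz\|^2\le s\Big(\frac1s\sum_{j=1}^p\mathbb E|z_j|^q\Big)^{2/q}\le Cr_s^2.\tag{A.4}$$

Write $\Psi(\theta)=\Psi-M_0(\theta-\theta^*)$ with $M_0=A^{-1}\sum_i\ell_iX_iX_i^{\mathrm T}$. Then $\|M_0\|\le\|A^{-1}\|\,\|A\|\max_i\ell_i$. Apply (A.1) to the whole sample and to each single observation. For small $c$, this gives $\|M_0\|\le1/4$ on $\mathcal G$, outside an event of probability $Ce^{-cn}$.

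Suppose that this bound holds and that $\mathcal G$ holds on machines $0,\dots,m'$. The exceptional probability is at most $Ce^{-cn^{1/7}}$. Then

$$\bar\theta+\Psi(\theta)-\theta^*=z-M_0(\theta-\theta^*).$$

For any vector $y$, let $I$ be the union of the supports of $\mathcal T_sy$ and $\theta^*$. Since $\mathcal T_sy$ is a best $s$-sparse approximation to $y_I$, we have $\|\mathcal T_sy-\theta^*\|\le2\|(y-\theta^*)_I\|$. Consequently,

$$\|\theta^{(t)}-\theta^*\|\le2\sqrt2\,\|\mathcal T_sz\|+\tfrac12\|\theta^{(t-1)}-\theta^*\|.$$

As $\|\theta^{(0)}-\theta^*\|\le C$, the final error is at most $6\|\mathcal T_sz\|+Cn^{-2}$. Markov's inequality and (A.4) finish the proof. ∎

## Appendix B: Proof of Theorem 4.2

Constants here depend only on $\gamma$. We perturb $P_0$ in finitely many directions. We show that $n^{-1}$ times the log density of the estimator is, up to a constant and a negligible error, uniformly analytic. We then match its Taylor coefficients to those under $P_0$ and check that the target still moves.

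### B.1 The Perturbations

Fix an integer $J\ge3\gamma+8$. Define polynomials by $e^{ty-t^2}=\sum_jH_j(y)t^j/j!$. In particular, $H_1=y$ and $H_3=y^3-6y$. In this appendix $X_1,X_2,X_3$ denote coordinates of $X$. Put

$$g_{ab}=X_1^aV^{2b}H_{a+2b}(Y)\quad(a,b\ge0,\ a+b\le J),\qquad g_*=V^2X_1Y .$$

These functions are linearly independent. Indeed, the polynomials $X_1^aH_j(Y)$ are independent, only $g_{10}$ and $g_*$ share a pair $(a,j)$, and $V^2$ takes two values.

Choose a smooth, even, compactly supported function $\chi(\xi_1,Y)\ge0$ that is not identically zero. The Gram matrix $(\mathbb E_0[\chi g_ig_j])$ is invertible. So for $w=(w',w_*)$, with $w'=(w_{ab})_{1\le a+b\le J}$, there is $h_w\in\chi\cdot\mathrm{span}\{g_{ab},g_*\}$, linear in $w$, such that

$$\mathbb E_0h_w=0,\qquad\mathbb E_0[h_wg_{ab}]=w_{ab},\qquad\mathbb E_0[h_wg_*]=w_*.\tag{B.1}$$

This function does not depend on $n$ or $p$. For small real $w$ we have $|h_w|\le C|w|\le1/2$, and we define $dP^w=(1+h_w)\,dP_0$.

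Under $P^w$, the variables $\xi_2,\dots,\xi_p$ remain standard normal and independent of $(V,\xi_1,Y)$. Hence

$$\theta^*(P^w)=\frac{w_{10}}{\mathbb E_wX_1^2}\,e_1.\tag{B.2}$$

Since $h_w$ is even in $(\xi_1,Y)$, the law is centered. The density bounds give (C1)–(C2) with $K=2$ for small $w$.

### B.2 The Density of the Estimator

Let $x=(X_1,X_2)^{\mathrm T}$. Take $\lambda,\theta\in\mathbb C^2$ and complex $\tau,w,\kappa$, all near zero. Write $\mathbb E_w[\cdot]=\mathbb E_0[(1+h_w)\,\cdot]$ and define

$$R=Y-\theta^{\mathrm T}x,\qquad W=\exp\{(\lambda^{\mathrm T}x)R-\tfrac12\tau V^2R^2\},$$

$$\phi=\mathbb E_wW,\qquad\psi=\mathbb E_w[V^2W],\qquad\Lambda=(1-\kappa)\log\phi+\kappa\log\psi,$$

$$D=\det\mathbb E_w\left[W\begin{pmatrix}xx^{\mathrm T}&V^2Rx\\-\tau V^2Rx^{\mathrm T}&V^2-\tau V^4R^2\end{pmatrix}\right].$$

Given $V$, the exponent of $W$ is a small quadratic form in three Gaussian variables. So these functions are holomorphic near the origin and do not depend on $n$ or $p$. At the origin,

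$$\phi=\psi=D=1,\qquad\partial_\lambda\Lambda=0,\qquad\partial_\lambda^2\Lambda=I_2,\qquad\partial_\tau\Lambda=-\tfrac12 .$$

Put $z=(\theta,w,\kappa)$. By the implicit function theorem, the equations

$$\partial_\lambda\Lambda(\lambda,\kappa\sigma)=0,\qquad2\sigma\,\partial_\tau\Lambda(\lambda,\kappa\sigma)=-1\tag{B.3}$$

have a unique holomorphic solution $(\lambda^*(z),\sigma^*(z))$ near $(0,1)$. It is real for real $z$. Set

$$\tau^*=\kappa\sigma^*,\qquad S(z)=\Lambda(\lambda^*,\tau^*)+\tfrac\kappa2\log\sigma^* .$$

By (B.3), the first derivatives of $S$ in $\theta$ and $w$ equal those of $\Lambda$ at $(\lambda^*,\tau^*)$.

**Lemma B.1.** *There is $\eta_1>0$ such that the following holds when $p\ge4$ and $\kappa=(p-2)/n\le\eta_1$. There is a holomorphic function $B(\theta,w)$ on $\{|\theta|,|w|<\eta_1\}$, real at real arguments, with $|B-1|\le1/2$. For real arguments in this set, the density of $Q_{P^w}$ at $(\theta_1,\theta_2,0,\dots,0)$ is*

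$$c_{n,p}\,e^{nS(z)}B(\theta,w)\,\big(1+O(e^{-cn})\big).$$

*Both $S$ and $B$ are even in $\theta_2$, and also in $\theta_1$ when $w=0$.*

*Proof.* **Step 1: an exact formula.** Pad $\theta$ and $\lambda^*$ with zeros, and let $z$ be real. The sample matrix $A$ is almost surely invertible. Let $\Gamma=A(\widehat\theta-\theta)$, which is the sum of $XR$ over the sample. Let $\varphi_\varepsilon$ be the $\mathcal N(0,\varepsilon^2I_p)$ density. For an independent standard normal vector $Z$, the density of $\widehat\theta+\varepsilon A^{-1}Z$ at $\theta$ is $\mathbb E_w[\det A\;\varphi_\varepsilon(\Gamma)]$.

With $\zeta=\lambda^*+i\Omega$, Gaussian integration gives

$$\varphi_\varepsilon(\Gamma)=(2\pi)^{-p}\int_{\mathbb R^p}e^{\zeta^{\mathrm T}\Gamma+\varepsilon^2\zeta^{\mathrm T}\zeta/2}\,d\Omega .$$

By Cauchy–Binet, $\det A$ is the sum of the squared $p\times p$ minors of the design. Expanding each minor and using independence of the observations gives

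$$\mathbb E_w[\det A\;e^{\zeta^{\mathrm T}\Gamma}]=\frac{n!}{(n-p)!}\big(\mathbb E_we^{\zeta^{\mathrm T}XR}\big)^{n-p}\det\mathbb E_w[XX^{\mathrm T}e^{\zeta^{\mathrm T}XR}].$$

Write $\Omega=(\omega,\omega')$ with $\omega\in\mathbb R^2$, and let $\tau=\|\omega'\|^2$. Rotate $\omega'$ onto the third axis and integrate out $\xi_3,\dots,\xi_p$. The scalar expectation becomes $\phi$ and the determinant becomes $\psi^{p-3}D$, all evaluated at $(\lambda^*+i\omega,\tau)$.

Let $\nu=(p-2)/2=n\kappa/2$. The bound (B.5) below is integrable, uniformly in $\theta$, so we may let $\varepsilon\to0$. The density is a constant depending only on $n,p$ times

$$\int_{\mathbb R^2}\int_0^\infty\phi^{n-p}\psi^{p-3}D\,\tau^{\nu-1}\,d\tau\,d\omega.\tag{B.4}$$

**Step 2: the tails.** Put $\mu=\lambda^{*\mathrm T}x$ and $\mu'=\Omega^{\mathrm T}X$. Conditionally on $(V,\xi)$,

$$\big|\mathbb E_0e^{(\mu+i\mu')Y}\big|=e^{(\mu^2-\mu'^2)/2},\qquad\big|\mathbb E_0[h_we^{(\mu+i\mu')Y}]\big|\le\frac{C|w|e^{C|\mu|}}{1+\mu'^2}.$$

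The second bound follows from two integrations by parts in $Y$. Since $|\lambda^*|\le C|z|$, for small $z$ we obtain

$$|\phi|\le\mathbb E_0e^{-\mu'^2/2}+C|z|\,\mathbb E_0\frac{e^{(\xi_1^2+\xi_2^2)/4}}{1+\mu'^2}.$$

Given $V$, the variable $\mu'$ is centered normal with variance at least $\|\Omega\|^2/2$. This remains true after reweighting by $e^{(\xi_1^2+\xi_2^2)/4}$. Also, the entries of $\mathbb E_w[XX^{\mathrm T}e^{\zeta^{\mathrm T}XR}]$ are bounded. Therefore

$$|\phi|\le(1+C|z|)(1+\|\Omega\|^2/2)^{-1/2},\qquad|\psi|+|D|\le C.\tag{B.5}$$

Substitute $\tau=\tau^*t$ and let $\mathcal D=\{|\omega|\le\eta,\ \kappa t\le\eta\}$. The small constant $\eta$ is chosen in Step 3, and $\eta_1$ is then chosen much smaller. Outside $\mathcal D$ we have $\|\Omega\|^2=|\omega|^2+\tau\ge\eta^2$. Moreover,

$$\iint(1+\|\Omega\|^2/2)^{-(p+1)/2}\tau^{\nu-1}\,d\tau\,d\omega\le C^p .$$

So the part of (B.4) outside $\mathcal D$ has modulus at most

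$$C^p(1+C|z|)^n(1+\eta^2/2)^{-(n-2p-1)/2}\le e^{-\eta^2n/10}.\tag{B.6}$$

**Step 3: the central part.** On $\mathcal D$ we have $\phi^{n-p}\psi^{p-3}D=e^{n\Lambda}\widetilde D$, where $\widetilde D=D/(\phi^2\psi)=1+O(\eta)$. Now allow complex $(\theta,w)$. By (B.3) and Taylor's formula,

$$n\Lambda(\lambda^*+i\omega,\tau^*t)=n\Lambda(\lambda^*,\tau^*)-\tfrac n2|\omega|^2-\nu(t-1)+\mathcal R,$$

$$|\mathcal R|\le Cn\big(\eta|\omega|^2+\kappa|t-1||\omega|+\kappa^2(t-1)^2\big).$$

Let $T=\nu\min\{(t-1)^2,|t-1|\}$. On $\mathcal D$ we have $n\kappa^2(t-1)^2\le2\eta T$, and so

$$|\mathcal R|\le C\sqrt\eta\,(n|\omega|^2+T).$$

Let $\omega\sim\mathcal N(0,I_2/n)$, and let $t$ be an independent gamma variable with shape and rate $\nu$. Define $B=\mathbb E[e^{\mathcal R}\widetilde D1_{\mathcal D}]$, which is holomorphic in $(\theta,w)$. Chernoff's bound gives $\mathbb P(T>y)\le2e^{-y/4}$, and $n|\omega|^2$ is $\chi^2_2$. Hence

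$$|B-1|\le C\sqrt\eta+\mathbb P(\mathcal D^c)\le C\sqrt\eta+\frac2{n\eta^2}+\frac\kappa\eta\le\frac12 ,$$

on choosing first $\eta$ and then $\eta_1$ small. Here we used $n\ge2/\eta_1$.

For real $z$, the part of (B.4) over $\mathcal D$ equals $\mathcal Ze^{nS}B$, where

$$\mathcal Z=\kappa^\nu\,\frac{2\pi}n\int_0^\infty e^{-\nu(t-1)}t^{\nu-1}dt\ge n^{-2}e^{-\frac n2\kappa\log(1/\kappa)} .$$

Since $|S|\le C|z|$, this part has modulus at least $e^{-\eta^2n/20}$ for small $\eta_1$. Comparison with (B.6) proves the expansion.

The substitution $\omega\mapsto-\omega$ shows that $B$ is real at real arguments. The parity statements follow by reflecting $\xi_2$, or $\xi_1$ when $w=0$. ∎

By rotation invariance in coordinates $2,\dots,p$, the lemma gives the density on a fixed ball in $\mathbb R^p$. It depends only on $\vartheta=(\theta_1,\rho)$, where $\rho=\sum_{j\ge2}\theta_j^2$. By evenness in $\theta_2$,

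$$F(\vartheta,w):=S+n^{-1}\log B$$

is holomorphic and uniformly bounded on a fixed polydisc in $(\theta_1,\rho,w)$. Cauchy's estimates bound its derivatives of each fixed order on a smaller polydisc. Since $1/n\le\kappa$, these derivatives differ from those of $S|_{\kappa=0}$ by $O(\kappa)$.

### B.3 Matching the Taylor Coefficients

At $w=0$ and $\kappa=0$, integrating out $Y$ shows that $\lambda^*=\theta$. Thus

$$S=\log\mathbb E_0e^{-(\theta^{\mathrm T}x)^2/2}=-\tfrac12(\theta_1^2+\rho)+O\big((\theta_1^2+\rho)^2\big).$$

Choose a small fixed box $\mathcal N=\{|\theta_1|\le\eta_2,\ 0\le\rho\le\eta_2^2\}$. For small $\kappa$, the function $F(\cdot,0)$ satisfies on this box

$$\partial_{\theta_1}^2F\le-\tfrac12,\qquad\partial_\rho(\rho\,\partial_\rho F)\le-\tfrac14.\tag{B.7}$$

So there is $\rho_0\in(0,2\kappa]$ such that, at $\vartheta_0=(0,\rho_0)$,

$$\rho_0\,\partial_\rho F(\vartheta_0,0)=-\frac{p-3}{2n}.\tag{B.8}$$

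At $w=0$ and $\kappa=0$, the derivative of $S$ in the direction $w$ is

$$\frac{\mathbb E_0\big[h_we^{(\theta^{\mathrm T}x)Y-(\theta^{\mathrm T}x)^2}\big]}{\mathbb E_0e^{-(\theta^{\mathrm T}x)^2/2}}.$$

Expand the numerator in the polynomials $H_j$ and integrate out $\xi_2$. Its coefficient of $\theta_1^a\rho^b$ is $\mathbb E_0[h_wg_{ab}]/(a!\,b!\,2^b)$ for $a+b\le J$. The denominator has constant term $1$. By (B.1), the Taylor coefficients of the ratio of degrees $1,\dots,J$ therefore form a vector $Lw'$, where $L$ is a fixed invertible triangular matrix. They do not involve $w_*$.

Let $\Phi(w)$ collect the Taylor coefficients of degrees $1,\dots,J$ of $F(\cdot,w)-F(\cdot,0)$ at $\vartheta_0$. Then $\Phi(0)=0$, and its Jacobian is $(L,0)+O(|w|+\kappa)$.

Fix $w_*=\delta$. For small $\delta$ and $\kappa$, the map $w'\mapsto w'-L^{-1}\Phi(w',\delta)$ is a contraction of the real ball $|w'|\le\delta$ into itself. From now on, $w'$ is its fixed point. It satisfies

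$$\Phi(w)=0,\qquad|w'|\le C\delta(\delta+\kappa).\tag{B.9}$$

By Taylor's formula, on $\mathcal N$,

$$F(\vartheta,w)-F(\vartheta,0)=\text{constant}+O(\delta|\vartheta-\vartheta_0|^{J+1}).\tag{B.10}$$

### B.4 The Two Sampling Laws Are Close

Let $U(\vartheta)=F(\vartheta,0)+\frac{p-3}{2n}\log\rho$. Under either $P_0$ or $P^w$, Lemma B.1 and (B.10) show that the density of $\vartheta$ on $\mathcal N$ is proportional to

$$\exp\big\{nU(\vartheta)+O(n\delta|\vartheta-\vartheta_0|^{J+1})+O(e^{-cn})\big\}.$$

By (B.7) and (B.8), $\partial_\rho U(0,\rho)$ has the sign of $\rho_0-\rho$ and magnitude at least $|\rho-\rho_0|/4$. Using also evenness in $\theta_1$ and (B.7),

$$U(\vartheta)\le U(\vartheta_0)-|\vartheta-\vartheta_0|^2/8 .$$

On the square $\vartheta_0+[0,1/n]^2$ we have $U\ge U(\vartheta_0)-C/n$. Comparing with this square shows that, for small $\delta$, both laws give mass at most $Cn^2e^{-n^{1/3}/16}$ to $\mathcal N\cap\{|\vartheta-\vartheta_0|>n^{-1/3}\}$.

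Both laws also give mass at most $2e^{-cn}$ to the complement of $\mathcal N$. To see this, apply (A.1) to $(X,Y)$, and use $\|\mathbb E_w[XY]\|\le\delta$ and $\mathbb E_w[XX^{\mathrm T}]\succeq I/2$, with $\delta$ and $\kappa$ small.

On the remaining set, (B.10) makes the ratio of the two $p$-dimensional densities constant up to a factor

$$1+O(n^{1-(J+1)/3})=1+O(n^{-\gamma-2}).$$

That set has mass $1-O(n^{-\gamma-2})$ under both laws, so the constant is itself $1+O(n^{-\gamma-2})$. For large $n$, we conclude that $\mathrm{TV}(Q_{P^w},Q_{P_0})\le n^{-\gamma-1}$.

### B.5 The Target Moves

Let $f(\rho,w)=\partial_{\theta_1}F((0,\rho),w)$. Evenness gives $f(\rho,0)=0$, and (B.9) gives $f(\rho_0,w)=\partial_\rho f(\rho_0,w)=0$. Therefore $|f(0,w)|\le C\delta\kappa^2$.

Let $S_1(w,\kappa)=\partial_{\theta_1}S|_{\theta=0}$. The function $\partial_{\theta_1}\log B|_{\theta=0}$ vanishes at $w=0$, so it is $O(\delta)$. Hence

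$$|S_1(w,\kappa)|\le C\delta(\kappa^2+1/n).\tag{B.11}$$

We now expand $S_1$. It vanishes at $w=0$. It also vanishes whenever $\kappa=0$ and $w_{10}=0$: in that case $\mathbb E_w[xY]=0$, so at $\theta=0$ we have $\lambda^*=0$ and $\tau^*=0$, and $W$ does not depend on $\theta$ at these values. Thus $|S_1(w,0)|\le C|w_{10}|$.

Next take $w=0$ and $\theta_2=0$. By symmetry, $\lambda^*=(\alpha\theta_1+O(\theta_1^3),0)$, where $\alpha=1+O(\kappa)$. The values $\tau^*,\phi^*,\psi^*$ at the solution of (B.3) are even in $\theta_1$. Differentiating $\partial_wS=\partial_w\Lambda$ in $\theta_1$, we find that the part of $S_1$ linear in $w$ is

$$\mathbb E_0\Big[h_wX_1Y\,(\alpha+\tau^*V^2)\,e^{-\tau^*V^2Y^2/2}\Big(\frac{1-\kappa}{\phi^*}+\frac{\kappa V^2}{\psi^*}\Big)\Big].$$

Here $\tau^*=\kappa+O(\kappa^2)$, and $\phi^*,\psi^*$ are $1+O(\kappa)$. For a numerical constant $c_0$, the coefficient of $\kappa$ in this expression is

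$$\mathbb E_0\big[h_wX_1Y(c_0+2V^2-\tfrac12V^2Y^2)\big]=c_0w_{10}-\tfrac12w_{11}-w_* .$$

The equality uses $V^2X_1Y^3=g_{11}+6g_*$. By (B.9), the right side is $-\delta+O(\delta(\delta+\kappa))$.

The function $S_1(w,\kappa)-S_1(w,0)$ vanishes when either $w$ or $\kappa$ does. Consequently,

$$S_1(w,\kappa)=S_1(w,0)-\kappa\delta+O\big(\kappa\delta(\delta+\kappa)\big).$$

Combining this with (B.11) and $1/n=\kappa/(p-2)$ gives

$$C|w_{10}|\ge\kappa\delta\,\big\{1-C(\delta+\kappa+1/p)\big\}\ge\kappa\delta/2 .$$

By (B.2), $\theta^*(P^w)=\beta e_1$ with $|\beta|\ge c\delta p/n$.

Finally, choose an orthogonal matrix $O$ with $Oe_1=v$, and let $P_v$ be the law of $(OX,Y)$ under $P^w$. Least squares is equivariant under $O$, and $P_0$ is invariant. Integrating out $V$ preserves the bound on the density ratio. This proves Theorem 4.2. ∎

## Appendix C: Proof of Theorem 4.3

We use two standard facts.

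- For $p\ge8$ there are $M\ge2$ unit vectors with at most $s$ nonzero coordinates, pairwise at distance at least $1/2$, with $\log M\ge cs\log(ep/s)$. This is the sparse Varshamov–Gilbert bound (Rigollet and Hütter, 2023, Lemma 4.14), applied with sparsity $\min\{s,\lfloor p/8\rfloor\}$.
- Suppose that $M+1\ge3$ hypotheses have parameters pairwise at distance at least $2a$. Suppose also that each has Kullback–Leibler divergence at most $10^{-3}\log M$ relative to the first. Then every estimator errs by at least $a$ with probability at least $0.55$ under one of them (Tsybakov, 2009, Theorem 2.5).

*Part 1.* Take $P_0$ and the laws $P_v$ of Theorem 4.2, with $v$ in the packing and $\delta^2=c's\log(ep/s)/n$. This $\delta$ is admissible for small $c'$, because $s\log(ep/s)\le p\le cn$. For the master's sample,

$$\mathrm{KL}(P_v^{\otimes n}\,\|\,P_0^{\otimes n})\le Cn\delta^2\le10^{-3}\log M .$$

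Replace the $m$ messages by independent draws from $Q_{P_0}$. Under each hypothesis, this changes any probability by at most $mn^{-\gamma-1}\le1/n\le0.05$. The new messages carry no information. So every rule errs by at least

$$|\beta|/4\ge cp\sqrt{s\log(ep/s)}/n^{3/2}$$

with probability at least $1/2$ under some hypothesis.

For the other term of $r_s$, take $X\sim\mathcal N(0,I_p)$ and $Y=b\,v^{\mathrm T}X+\epsilon$ with independent standard normal noise, together with the null model. Let $b^2=c's\log(ep/s)/N$. The divergence for all $N$ observations is $Nb^2/2\le10^{-3}\log M$, which gives the lower bound $b/4$. The larger of the two bounds is at least $c\,r_s$.

*Part 2.* Repeat the first argument with $v\in\{e_1,\dots,e_p\}$ and $\delta^2=c'\log p/n$, using the discrete metric on supports.

*Part 3.* Take $v=e_1$ and let $\delta$ be the largest constant allowed in Theorem 4.2. The two targets differ by at least $cp/n$. The joint laws of $\widehat\theta_0,\dots,\widehat\theta_m$ are within $2/n$ in total variation. Under one of them, the error is therefore at least half the separation with probability at least $(1-2/n)/2\ge1/3$. ∎

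Corollary 4.1 follows from Theorem 4.1 and part 1 of Theorem 4.3.
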